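# A Dichotomy for Weighted Least Squares Fixes of Databases under Key-Join Denial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least squares fix makes a database consistent by giving its numerical attributes integer values as close as possible to the recorded ones. We classify the complexity of finding one when the denial constraints join relations only on key attributes, tuples carry weights, and recorded values may be rational. For every finite set of such denials whose built-ins compare attributes with constants, either an explicit linear program yields an optimal fix in polynomial time, or the minimum distance is NP-hard to approximate within some constant factor. Self-joins, cyclic joins, composite keys and non-local denials are all allowed. If in each denial one atom contains all the key variables, the dichotomy holds for arbitrary polynomial-time built-ins over the unbounded integers. The running time is then polynomial in the size of the database and the value of the distance bound.

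## 1 Introduction

Numerical data that violates integrity constraints is often best corrected by changing its values slightly. Bertossi, Bravo, Franconi and Lopatenko [3] formalized this with *least squares fixes* and the *database fix problem* (DFP), which asks for a consistent instance within a given square distance. They exhibited linear denials for which DFP is NP-complete and its optimization version is MAXSNP-hard. They left open the search for polynomial cases among denials with several database atoms.

**Example 1.** A census database has relations Person(*Id*; Age), Parent(*Id, Id*) and Marriage(*Id, Id*; Years), with keys in italics. Consider the denials

- $ic_1$: $\neg(\mathrm{Parent}(x,y),\mathrm{Parent}(y,z),\mathrm{Person}(x;a),\ a<30)$,
- $ic_2$: $\neg(\mathrm{Parent}(x,y),\mathrm{Person}(x;a),\mathrm{Person}(y;b),\ a>80,\ b<5)$,
- $ic_3$: $\neg(\mathrm{Marriage}(x,y;d),\mathrm{Person}(x;a),\ d>a-16)$.

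The set $\{ic_1,ic_2\}$ compares values only with constants. It is not local in the sense of [3], because it pushes ages in both directions. The set $\{ic_2,ic_3\}$ uses arithmetic, but each of its denials has an atom containing all the key variables. □

We classify all finite sets of either kind. In each case one linear program is exact, or the problem has no polynomial time approximation scheme unless P = NP.

The closest known classification is that of Thapper and Živný [20] for minimum-solution constraint satisfaction problems over a finite domain. It does not apply here, for two reasons. First, the unknowns of a database cannot be connected freely. Tuples with composite keys overlap, and joining two gadgets can create violations that occur in neither. This difficulty is already present for tuple deletions, where dichotomies have been obtained for incidence-acyclic queries [9] and for a single binary relation [8]. Second, with general built-ins the domain is infinite, and infinite-domain constraint satisfaction has no dichotomy in general [5]. We overcome the first obstacle with symmetric covers of the database, and the second with the growth of the square distance.

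Our setting differs from that of [3] in two respects. Joins are restricted to key attributes, and inputs may have tuple weights and rational recorded values. Our algorithms apply in particular to unweighted integer inputs. Our hardness proof uses weights and rational values, so it does not classify the unweighted problem.

Section 2 fixes notation, and Section 3 defines the linear program. Section 4 states the two dichotomies and a consequence for consistent query answering. Section 5 develops the rounding argument, and Section 6 discusses related work. The proofs are in the Appendix.

## 2 Preliminaries

Every relation has a non-empty key, whose attributes range over an infinite set of *identifiers*. Its other attributes are *rigid* or *fixable*. An instance $D$ satisfies the key constraints. Each tuple $t$ has a positive integer weight $w_t$ and a rational vector $a_t$ of recorded values for its fixable attributes. We write $S_t$ for the set of identifiers in its key.

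**Definition 1.** A *fix* of $D$ wrt a set $IC$ of constraints replaces every $a_t$ by an integer vector $x_t$, so that $IC$ holds. Its distance is $\Delta=\sum_t w_t\|x_t-a_t\|^2$. An *LS-fix* is a fix of minimum distance. This minimum is $\mathrm{opt}(D)$, which is $\infty$ if there is no fix. The problem $DFP(IC)$ asks whether $\mathrm{opt}(D)\le k$. □

Weights and rational values arise when a tuple summarizes several readings, since $w$ readings with mean $a$ contribute $w\|x-a\|^2$ plus a non-negative constant. In the same way, any positive combination of terms $\|x_t-z\|^2$ can be merged into one term plus such a constant. We call this *completing squares*.

**Definition 2.** A *key-join denial* is a sentence $\forall\,\neg(A_1,\dots,A_j,B)$ with database atoms $A_i$, such that:

- key positions hold variables that occur only in key positions;
- non-key positions hold pairwise distinct variables;
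- $B$ is a conjunction of built-in atoms on the non-key variables.

It is *linear* if every built-in is $x\,\theta\,c$, with $c$ a constant and $\theta\in\{=,\ne,<,>,\le,\ge\}$. It is *guarded* if some $A_i$ contains all the key variables. The built-ins of a guarded denial may be any polynomial-time predicates. □

Throughout, $IC$ is a fixed finite set of key-join denials that are all linear (the *linear case*) or all guarded (the *guarded case*). The number $q$ bounds the length of a key and the number of key variables in a denial. A *scope* is a set of at most $3q$ identifiers of $D$, possibly empty.

## 3 Profiles and a Linear Program

A profile describes a fix as seen from one scope.

### 3.1 Profiles

In the guarded case, a *profile* of a scope $S$ assigns integer vectors to the tuples $t$ with $S_t\subseteq S$, so that these tuples satisfy $IC$. Profiles restrict to smaller scopes in the obvious way. We write $z(t,\alpha)$ for the vector that $\alpha$ gives to $t$.

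In the linear case, a profile must also record partial violations that leave the scope. The constants in $IC$ cut $\mathbb Z$ into finitely many intervals on which all built-ins are constant. Products of these intervals are *cells*. The *kind* of a tuple is its relation together with the truth values of the built-ins on its rigid attributes.

Thus $D$ determines a relational structure $A$ on its identifiers, with one relation per kind. A *colored structure* is a finite structure of this signature with a cell chosen for each fact. Homomorphisms between colored structures preserve the cells. A colored structure is *clean* if it violates no denial.

**Definition 3.** Let $K$ be a colored structure and $S$ a set of its elements. The *type* $\mathrm{tp}(K,S)$ is the set of pairs $(P,\rho)$, where $P$ is a colored structure with domain contained in $\{1,\dots,q\}$, and $\rho$ is a partial map from $P$ to $S$ that extends to a homomorphism $P\to K$. The *shadow* $\mathrm{sh}(K,S)$ is defined in the same way without colors. □

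A type determines the shadow, the colors of the facts inside $S$, and whether $K$ is clean. Its *restriction* to $U\subseteq S$ keeps the pairs in which $\rho$ maps into $U$.

**Lemma 1.** Suppose the domains of $K$ and $K'$ intersect in $S$, and $\mathrm{tp}(K',S)\subseteq\mathrm{tp}(K,S)$. Then $K\cup K'$ is a colored structure, and $\mathrm{tp}(K\cup K',Z)=\mathrm{tp}(K,Z)$ for every set $Z$ of elements of $K$. The same holds for uncolored structures and shadows. □

**Definition 4.** In the linear case, a *profile* of a scope $S$ is an inclusion-maximal set among the types $\mathrm{tp}(K,S)$ with $K$ clean and $\mathrm{sh}(K,S)=\mathrm{sh}(A,S)$. □

Each profile $\alpha=\mathrm{tp}(K,S)$ has a *witness* $W(\alpha)$. It is obtained from $S$ by attaching a fresh copy of $P$ along $\rho$, for each $(P,\rho)\in\alpha$. It maps to $K$ fixing $S$, so its type at $S$ is exactly $\alpha$. Without colors it also maps to $A$ fixing $S$. The same construction tests whether a set of pairs is a type, so the boundedly many profiles of $S$ can be computed from $\mathrm{sh}(A,S)$.

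For each tuple $t$ and cell, choose a point of the cell nearest to $a_t$, and call it *standard*. Let $z(t,\alpha)$ be the standard point of the cell that $\alpha$ gives to $t$.

**Lemma 2.** In both cases, restrictions of profiles are profiles. A profile is determined by its restrictions to sets of at most $q$ identifiers. □

### 3.2 The linear program

For a profile $\alpha$ of $S_t$, put $c_t(\alpha)=w_t\|z(t,\alpha)-a_t\|^2$.

**Definition 5.** A *local solution* $\mu$ gives each scope $S$ a finitely supported rational probability distribution $\mu_S$ on its profiles, such that $\mu_S$ restricts to $\mu_U$ for $U\subseteq S$. Its cost is
$$\mathrm{cost}(\mu)=\sum_t\sum_\alpha\mu_{S_t}(\alpha)\,c_t(\alpha).$$
In the linear case, $LP(D)$ is the minimum cost of a local solution. In the guarded case, $LP(D,k)$ is the minimum over local solutions that use only values with $w_t\|x_t-a_t\|^2\le k$. An infeasible program has value $\infty$. □

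These are linear programs of size polynomial in $|D|$ and in $|D|+k$, respectively.

## 4 Complexity of the Database Fix Problem

**Definition 6.** $IC$ is *hard* if, for some $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{opt}(D)\le k$ from $\mathrm{opt}(D)>(1+\varepsilon)k$, even with $k$ written in unary. □

**Theorem 1.** For every finite set $IC$ of linear key-join denials, over weighted instances with rational recorded values, one of the following holds.

(a) $LP(D)=\mathrm{opt}(D)$ for every $D$. In polynomial time one can decide whether a fix exists and, if so, compute an LS-fix.

(b) $IC$ is hard. □

**Theorem 2.** For every finite set $IC$ of guarded key-join denials with polynomial-time built-ins, over weighted instances with rational recorded values, one of the following holds.

(a) For all $D$ and $k$, $\mathrm{opt}(D)\le k$ iff $LP(D,k)\le k$. In time polynomial in $|D|+k$ one can decide this and, if it holds, compute an LS-fix.

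(b) $IC$ is hard. □

The two cases are exclusive unless P = NP. Under the same assumption, $k$ cannot be replaced by $\log k$ in Theorem 2. Indeed, a one-atom denial can require a fixable value to be an NP certificate for a rigid one, and the linear program is exact for one-atom denials.

**Corollary 1.** In the setting of Theorem 1, consider deciding whether a given tuple belongs to some LS-fix (brave semantics), or to every LS-fix (skeptical semantics). Both problems are in P in case (a), and NP-hard under Turing reductions in case (b). □

All three results follow from one rounding statement.

**Proposition 1.** In both the linear and the guarded case, if $IC$ is not hard, then $\mathrm{opt}(D)\le\mathrm{cost}(\mu)$ for every instance $D$ and local solution $\mu$. □

## 5 Rounding Local Solutions

Fix an instance $D$ that has a local solution. We build databases out of overlapping copies of small parts of $D$. They are used only in the analysis and in the hardness reduction, where $D$ is a constant, so their size does not affect the algorithm.

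### 5.1 Complexes and their databases

**Definition 7.** A *complex* $C$ is a finite set of points, with a map $p$ to the identifiers of $D$ and a non-empty family of subsets called *faces*. The faces cover the points and are closed under subsets. Each face $X$ is mapped bijectively onto a scope; we say that $X$ is *over* $p(X)$, and identify the two. A *morphism* of complexes commutes with $p$ and sends faces to faces.

A *labelling* $\lambda$ gives each face a profile, compatibly with restriction. □

In the guarded case, every labelling is called *sound*. In the linear case, let $W(C,\lambda)$ be obtained by attaching a fresh copy of $W(\lambda(X))$ at each face $X$. Then $\lambda$ is *sound* if $\mathrm{tp}(W(C,\lambda),X)=\lambda(X)$ for all $X$. A *simplex* is a complex formed by all subsets of one face.

**Lemma 3.** There is $n\ge2$, depending only on $IC$, such that:

(a) The pullback of a sound labelling along a morphism is sound.

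(b) A labelling is sound if it is sound on every subcomplex generated by at most $n$ faces.

(c) Labellings of simplices are sound. If the common points of two complexes form a face of both, a labelling that is sound on each is sound on their union. □

The next lemma translates labellings into fixes and back. It also lets us charge for departing from a prescribed profile.

**Lemma 4.** For each complex $C$ there is a database $\widehat C$, given by its keys and rigid values, of size linear in the number of faces. There are also functions $d_{X,t}$, for $X$ over $S_t$, and $\mathrm{pin}_{X,\alpha}$, for $\alpha$ a profile of $X$. They are non-negative combinations of terms $\|x_u-z\|^2$ on tuples $u$ of $\widehat C$, and they satisfy:

(a) Every sound $\lambda$ has a fix $f$ of $\widehat C$ with $d_{X,t}(f)=c_t(\lambda(X))$ and $\mathrm{pin}_{X,\lambda(X)}(f)=0$. Each $\mathrm{pin}_{X,\alpha}(f)$ is bounded in terms of $D$, $\alpha$ and $\lambda(X)$. The values of $f$ are bounded in terms of $D$ and the set of profiles used by $\lambda$.

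(b) Every fix $f$ of $\widehat C$ has a sound $\lambda$ with $d_{X,t}(f)\ge c_t(\lambda(X))$, and with $\mathrm{pin}_{X,\alpha}(f)\ge1$ whenever $\alpha\ne\lambda(X)$. □

### 5.2 Enforcing the support of a local solution

Conditioning on the profile of $\emptyset$ writes a local solution as a mixture of local solutions. By taking the cheapest, we may assume that this profile is a fixed $\omega$. From now on, labellings and local solutions give $\emptyset$ the profile $\omega$.

A *family* $T$ consists of sets $T_S$ of profiles, closed under restriction, with $T_\emptyset=\{\omega\}$. A *$T$-labelling* takes its values in $T$. For a finite family $T$ and a number $m$, a *tagged complex* is a complex with $m$ $T$-labellings. The *tag* of a face is its scope together with its $m$ profiles. A tagged complex is sound if all its labellings are.

**Lemma 5.** Let $B$ be a sound tagged complex.

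(a) $B$ is contained in a sound tagged complex in which any two faces with the same tag are related by a tag-preserving automorphism.

(b) For each $r$ there is a sound tagged complex $C$ with the following property. For every map from the faces of $C$ to an $r$-element set, there is a copy of $B$ on which the map depends only on the tag. □

**Lemma 6.** For every local solution $\mu$ there are a complex $J$ and sound labellings $\kappa_1,\dots,\kappa_m$ such that:

(a) Each scope has a face over it, and the automorphisms of the complex $J$ act transitively on these faces.

(b) For each face $X$ and uniformly random $i$, the profile $\kappa_i(X)$ has distribution $\mu_{p(X)}$. □

A *price* on a complex is a non-negative rational combination of the functions $\lambda\mapsto c_t(\lambda(X))$, with $X$ over $S_t$.

**Definition 8.** A family $T$ is *enforceable* if every complex $C$ is contained in a complex $C^+$, with a price $\Phi$ and a rational $c$, such that:

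- every sound labelling of $C^+$ has $\Phi\ge c$;
- it has $\Phi\ge c+1$ unless its restriction to $C$ is a $T$-labelling;
- every sound $T$-labelling of $C$ extends to a sound labelling of $C^+$ with $\Phi=c$. □

**Lemma 7.** Let $\mu$ be a local solution supported in an enforceable family $T$, possibly infinite. There is a local solution $\mu'$ with $\mathrm{cost}(\mu')\le\mathrm{cost}(\mu)$ whose support is a finite enforceable family contained in $T$. □

This is where the unbounded domain disappears. The square distance leaves only finitely many optimal labellings of $J$, and by symmetry they offer the same profiles at all faces over a given scope.

### 5.3 Large conflicts imply hardness

A *pin* is a requirement $\lambda(X)=\alpha$.

**Lemma 8.** Suppose $IC$ is not hard, and let $T$ be a finite enforceable family. There is $h\ge2$ such that the following holds for every complex and every set of pins on distinct faces with values in $T$. If every subset of at most $h$ pins is satisfied by some sound $T$-labelling, then so is the whole set. □

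A large minimal conflict contains a sunflower of faces. Its petals can be connected freely, which gives a reduction from a hitting set problem. When conflicts are bounded, Lemma 5(b) produces a near-unanimity operation on $T$, and this operation gives Proposition 1.

## 6 Conclusions

For weighted least squares fixes under linear or guarded key-join denials, linear programming accounts for all the tractable cases, in the sense of Theorems 1 and 2. We have not shown that one can decide which case holds for a given $IC$. Our results also do not cover the unweighted classification, joins on non-key attributes in unguarded denials, real-valued fixes, or aggregation constraints.

Linear key-join denials give a cost version of guarded monotone SNP [4]; we do not classify the existence of fixes on its own. Resilience under bag semantics is the special case in which the only fixable attribute is a deletion flag, so that a fix always exists. Linear programs for resilience are studied in [18, 9]. Optimal repairs under other constraints and distances are studied in [16, 21].

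Several ideas in our proof have earlier sources. Recording pieces of forbidden patterns goes back to [11, 15], reducing to a finite problem on types to [6], and using Ramsey theory to make operations uniform to [7]. The link between bounded conflicts and near-unanimity is from [1, 11]. The absence of near-unanimity is used for hardness through hypergraph covering in [10]. Solving the support of an optimal LP solution by local consistency is from [20].

## A Appendix

### A.1 Results used

Besides the Erdős–Rado sunflower lemma, we use four published results. Signatures are finite and relational. A structure is *$\mathcal U$-free* if no member of $\mathcal U$ maps homomorphically to it.

**Theorem A.1** ([13, Theorem 3.2]). Let $\mathcal U$ be a finite set of finite structures, and $\Theta$ a set of partial automorphisms of a finite structure $B$. Suppose $B$ is an induced substructure of a $\mathcal U$-free structure in which every member of $\Theta$ extends to an automorphism. Then there is a finite such structure. □

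A *tree amalgam* of copies of $B$ is built from copies of $B$ by repeatedly gluing two structures along a common induced substructure that lies, on each side, within one copy.

**Theorem A.2** (Nešetřil–Rödl and Hubička–Nešetřil [15]; see [14, Theorems 2.7 and 6.11]). Let $F$ and $B$ be finite linearly ordered structures and $n'\ge1$. There is a finite structure $C$, not necessarily linearly ordered, such that every 2-coloring of the copies of $F$ in $C$ is constant on some copy of $B$, and every substructure of $C$ with at most $n'$ points maps homomorphically to a tree amalgam of copies of $B$. □

An operation of arity at least 3 is *near-unanimity* if it returns $a$ whenever all but at most one of its arguments equal $a$.

**Theorem A.3** ([2], with [11]). Consider a finite-domain constraint satisfaction instance whose relations are non-empty and preserved by a common near-unanimity operation. Suppose that any three variables occur together in some constraint, and that any two constraints have the same projection on each set of at most two common variables. Then the instance has a solution. □

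A *Label Cover* instance is a bipartite graph with alphabets $\Sigma,\Sigma'$ for its two sides, and a map $\varphi_{uv}:\Sigma\to\Sigma'$ on each edge. An assignment satisfies the edge if $\varphi_{uv}$ sends the letter of $u$ to that of $v$.

**Theorem A.4** (PCP theorem and [19]; see [12]). For every $\delta>0$, with fixed alphabets of size at least 2 and regular graphs of fixed degree, it is NP-hard to distinguish satisfiable Label Cover instances from those in which no assignment satisfies more than a $\delta$ fraction of the edges. □

The usual statement has biregular graphs. Duplicating vertices makes the two degrees equal.

### A.2 Proofs

**Proof of Lemma 1.** A fact of $K'$ inside $S$ is recorded in $\mathrm{tp}(K',S)$, so it occurs in $K$ with the same color. Hence the union is a colored structure.

Let $g:P\to K\cup K'$ be a homomorphism. Let $P'$ consist of the elements and facts that $g$ sends into $K'$, and let $\rho$ be the restriction of $g$ to $g^{-1}(S)$. Then $(P',\rho)\in\mathrm{tp}(K',S)$, so $\rho$ extends to some $g':P'\to K$. Using $g'$ on $P'$ and $g$ elsewhere gives a homomorphism $P\to K$. It agrees with $g$ on every element that $g$ sends into $K$. The argument without colors is identical. □

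**Proof of Lemma 2.** The second claim holds because keys and the maps $\rho$ involve at most $q$ identifiers. The first is clear in the guarded case.

In the linear case, let $\alpha=\mathrm{tp}(K,S)$ be a profile. Suppose its restriction to $U$ is strictly contained in a profile $\beta$. Attach $W(\beta)$ to $K$ at $U$. By Lemma 1 with base $W(\beta)$, the union is clean and has type $\beta$ at $U$. By the uncolored Lemma 1 with base $K$, its shadow at $S$ is unchanged. Its type at $S$ strictly contains $\alpha$, a contradiction. □

**Lemma A.1.** In the linear case, let $K$ be clean. Let $C$ be a complex on elements of $K$ with $\mathrm{sh}(K,X)=\mathrm{sh}(A,p(X))$ for every face $X$. Then $C$ has a sound labelling, with some profile at $\emptyset$, such that $\lambda(X)\supseteq\mathrm{tp}(K,X)$ for all $X$.

**Proof.** While the type of some face is not a profile, attach there the witness of a profile containing it. As in the preceding proof, the structure stays clean and the shadows do not change. Types only grow, so the process ends with a structure $K'$ in which the types of all faces are profiles. They form a labelling $\lambda$. It is sound because $W(C,\lambda)$ maps to $K'$ fixing the points. □

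**Proof of Lemma 3.** Only the linear case needs proof, and only the inclusion $\mathrm{tp}(W(C,\lambda),X)\subseteq\lambda(X)$.

(a) A label-preserving morphism extends to a homomorphism between the structures $W(\cdot,\cdot)$.

(b) A homomorphism from a structure $P$ on at most $q$ elements sends each element and each fact into some attached witness. So a failure of soundness at $X$ involves $X$ and boundedly many other faces.

(c) Apply Lemma 1. For a simplex, start from the witness of the largest face and attach the others. For a union, both sides have the same type at the common face, so the types on each side are preserved. □

**Proof of Lemma 4.** *Guarded case.* Place on each face $X$ a copy of the tuples $t$ with $S_t\subseteq p(X)$, sharing the copies on common subfaces. By guardedness, every violation lies within one face. So the fixes of $\widehat C$ correspond exactly to the labellings. Let $d_{X,t}=w_t\|x_u-a_t\|^2$, where $u$ is the copy of $t$ on $X$. Let $\mathrm{pin}_{X,\alpha}$ be the square distance from the values on $X$ to those given by $\alpha$. Both claims follow, since distinct integer vectors have square distance at least 1.

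*Linear case.* At each face $X$, attach the uncolored witnesses of *all* profiles of $X$. The result has a homomorphism $\pi$ to $A$ extending $p$. Turn each fact $u$ into a tuple with the rigid values of $\pi(u)$. Facts with the same relation and key have the same image, so the key constraints hold. This defines $\widehat C$. Because of $\pi$ and the witnesses, its shadow at $X$ is $\mathrm{sh}(A,p(X))$.

Define $d_{X,t}$ as before. Let $\mathrm{pin}_{X,\alpha}=\sum_u\|x_u-z_u\|^2$, where $u$ ranges over the copy of $W(\alpha)$ at $X$, and $z_u$ is the standard point for $\pi(u)$ in the cell that $u$ has in $W(\alpha)$.

(a) All profiles of $X$ have the same shadow. Hence each uncolored $W(\alpha)$ maps to $W(\lambda(X))$ fixing $X$; use the identity when $\alpha=\lambda(X)$. This gives a homomorphism from $\widehat C$ to the clean structure $W(C,\lambda)$. Pull back its colors and choose standard points. The result is a fix with the stated equalities. The bounds hold because there are finitely many standard points and witnesses have bounded size.

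(b) Apply Lemma A.1 to the coloring given by $f$. The facts inside $X$ lie in the cells prescribed by $\lambda(X)$, which gives the bound on $d_{X,t}$. If $\mathrm{pin}_{X,\alpha}(f)<1$, the copy of $W(\alpha)$ has its own colors. Then $\lambda(X)\supseteq\alpha$, and maximality gives $\lambda(X)=\alpha$. □

**Proof of Lemma 5.** Order the identifiers of $D$. View a tagged complex as a relational structure with one relation for each tag of a non-empty face, listing the points of a face in this order. Homomorphisms are then the tag-preserving morphisms. Let $\mathcal U$ be the finite set of unsound tagged complexes generated by at most $n$ faces, up to isomorphism. By Lemma 3, a tagged complex is sound iff it is $\mathcal U$-free.

(a) Let $\Theta$ consist of the $p$-preserving bijections between faces of $B$ with the same tag. These are partial automorphisms. Take a copy $B\times\{g\}$ for each $g$ in the free group on $\Theta$. Identify $(x,g\theta)$ with $(\theta(x),g)$ whenever $x\in\mathrm{dom}\,\theta$.

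The copies are glued along faces in the pattern of a tree, so the result is $\mathcal U$-free by Lemma 3(c). Left multiplication by $\theta$ is an automorphism extending $\theta$ on $B\times\{1\}$. Theorem A.1 now gives a finite $\mathcal U$-free structure $M\supseteq B$ in which all members of $\Theta$ extend.

Take as faces the images of the faces of $B$ under $\mathrm{Aut}(M)$. Each has a unique tag, because $B$ is an induced substructure. This tagged complex maps into $M$, so it is sound, and it has the required symmetry.

(b) It suffices to treat one tag $\sigma$ and two values, and then iterate over the tags and the binary digits of the values. By (a), we may assume that equally tagged faces of $B$ are related by automorphisms.

Let $n'\ge3q$ bound the sizes of the members of $\mathcal U$. Use types in the signature of tags, with $n'$ in place of $q$; the proof of Lemma 1 applies unchanged. Expand $B$ to a structure $B^*$ by adding:

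- a linear order on which $p$ is monotone;
- relations recording which non-empty partial maps from structures on at most $n'$ elements extend to homomorphisms into $B$.

All faces with tag $\sigma$ induce the same structure $F$ in $B^*$.

In a tree amalgam of copies of $B^*$, every subset of a constituent copy has the type that it has in $B$. This follows by induction from Lemma 1, since the added relations make the two types at each gluing equal. In particular, the type of $\emptyset$ is that of $B$, so tree amalgams are $\mathcal U$-free.

The structure given by Theorem A.2 for $F$, $B^*$ and $n'$ is therefore $\mathcal U$-free. The faces of its copies of $B^*$ form the required tagged complex. □

**Proof of Lemma 6.** Let $m$ be a common denominator of $\mu$. An *arrangement* over $S$ is an $m$-tuple of profiles with empirical distribution $\mu_S$. Restrictions of arrangements are arrangements, and $\mathrm{Sym}(m)$ acts transitively on those over $S$.

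Take a disjoint union of simplices, one tagged by each arrangement. It is sound by Lemma 3(c). Lemma 5(a), with the construction in its proof, extends it to a complex $J_0$ whose tags are exactly the arrangements.

A face of $J$ over $S$ is a tuple $(X_\tau)_{\tau\in\mathrm{Sym}(m)}$ of faces of $J_0$ over $S$ with
$$\mathrm{tag}(X_\tau)=\tau\cdot\mathrm{tag}(X_{\mathrm{id}}).$$
Its points are its restrictions to the single identifiers in $S$. Projection to $X_{\mathrm{id}}$ is a morphism $J\to J_0$. Pulling back the $m$ labellings gives sound labellings satisfying (b).

For each $\tau'$, the reindexing $(X_\tau)_\tau\mapsto(X_{\tau\tau'})_\tau$ is an automorphism of $J$. These automorphisms can turn the tag of $X_{\mathrm{id}}$ into any arrangement over $S$. Tag-preserving automorphisms of $J_0$ also act on each coordinate separately. Together they prove (a). □

**Proof of Lemma 7.** Take $J$ from Lemma 6. For a labelling $\lambda$ of $J$, let $\mu^\lambda_S$ be the distribution of $\lambda(X)$ for a uniformly random face $X$ over $S$. By transitivity, all faces over $U\subseteq S$ lie in equally many faces over $S$. So $\mu^\lambda$ is a local solution.

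The function $\Phi_J(\lambda)=\mathrm{cost}(\mu^\lambda)$ is a price in which every $c_t(\lambda(X))$ has a positive coefficient. Hence only finitely many labellings have $\Phi_J$ below any given bound.

Let $v$ be the minimum of $\Phi_J$ over sound $T$-labellings, and call those attaining it *optimal*. The $\mu^{\kappa_i}$ average to $\mu$, so $v\le\mathrm{cost}(\mu)$. There is a rational $\eta\in(0,1]$ such that all other sound $T$-labellings have $\Phi_J\ge v+\eta$.

Let $\mu'$ be the average of $\mu^\lambda$ over the optimal labellings, and let $T'$ be its support. Then $T'\subseteq T$ is finite and $\mathrm{cost}(\mu')=v$. By transitivity, every $\alpha\in T'_S$ occurs at every face over $S$ in some optimal labelling.

It remains to enforce $T'$. Take $J^+$, $\Phi$ and $c$ from the enforceability of $T$, and put
$$\Psi=\frac{(v+1)\Phi+\Phi_J}{\eta},\qquad c'=\frac{(v+1)c+v}{\eta}.$$
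Every sound labelling of $J^+$ has $\Psi\ge c'$, and it has $\Psi\ge c'+1$ unless it is optimal on $J$. Every optimal labelling extends to one with $\Psi=c'$.

Given $C$, attach to each face $X$ a fresh copy of $J^+$, along a face of $J$ over $p(X)$. Add the prices $\Psi$ of all copies. The two lower bounds in Definition 8 follow. A sound $T'$-labelling of $C$ extends optimally into each copy, and the extension is sound by Lemma 3(c). □

The next lemma combines the set cover reduction of [17] with the standard random construction of hypergraphs of large girth.

**Lemma A.2.** For all $r\ge1$ and $g\ge2$ there is $\ell\ge3$ for which the following is NP-hard. The input is an integer $s\ge2$ and an $\ell$-partite $\ell$-uniform hypergraph of size $O(s)$, with no cycle of at most $g$ edges. One must distinguish:

- *Yes:* some set of at most $s$ vertices meets every edge exactly once.
- *No:* every set meeting all edges has more than $rs$ vertices.

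**Proof.** Take a Label Cover instance with $s_0$ vertices and $\delta<1/(128r^2)$. The hypergraph $H_0$ has a vertex $(u,a)$ for each vertex $u$ and letter $a$ of its side. Its $\ell=|\Sigma|+|\Sigma'|$ parts are given by side and letter. For each edge $uv$ and each $Z\subseteq\Sigma'$, it has the non-empty edge
$$\{(u,a):\varphi_{uv}(a)\in Z\}\ \cup\ \{(v,b):b\notin Z\}.$$
Pad each edge with private vertices in the missing parts. This does not change the minimum size of a hitting set.

A satisfying assignment selects $s_0$ vertices that meet every edge exactly once. Conversely, a hitting set of size at most $2rs_0$ gives lists $L(u)$ of letters. Taking $Z=L(v)$ shows that $\varphi_{uv}(L(u))$ meets $L(v)$. By regularity, on at least half of the edges both lists have size at most $8r$. Random choices from the lists then satisfy an expected fraction of at least $1/(128r^2)$. So in the No case, hitting sets of $H_0$ have more than $2rs_0$ vertices.

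Since $H_0$ has bounded degree, its edges can be greedily split into a constant number of matchings. We use a fixed $\ell$-partite hypergraph $H^*$ with parts $\{1,\dots,M\}$ and one class of edges per matching. We require that it has no cycle of at most $g$ edges, and that each class has an edge inside every product of $\ell$ sets of size at least $M/2$.

To see that $H^*$ exists, choose $\lceil M^{1+1/(2g)}\rceil$ random edges per class. The expected number of short cycles is $O(\sqrt M)$. By Chernoff and union bounds, with high probability each of the at most $2^{\ell M}$ products contains more than $M$ edges of each class. For large $M$, delete one edge from each short cycle.

The output hypergraph has vertices $(x,j)$, for $x\in H_0$ and $j\le M$. It has the edge $\{(e_i,e^*_i):i\le\ell\}$ for each edge $e$ of $H_0$ and each edge $e^*$ in the class of its matching. Put $s=Ms_0$. The projection to $H^*$ is locally injective on incidence graphs, so there are no short cycles.

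In the Yes case, take all copies of the selected vertices. In the No case, a set of at most $rs$ vertices contains half or more of the copies of at most $2rs_0$ vertices of $H_0$. Some edge $e$ avoids these vertices. By the choice of $H^*$, some edge over $e$ avoids the set. □

**Proof of Lemma 8.** Suppose there is no such $h$. We show that $IC$ is hard.

*The gadget.* Let the integer $b$ bound the quantities $\mathrm{pin}_{X,\alpha}(f)$ of Lemma 4(a) for $\alpha,\lambda(X)$ in $T$. Take $\ell$ from Lemma A.2 with $r=b+2$ and $g=n$.

There are arbitrarily large minimal unsatisfiable sets of pins. By the sunflower lemma, one of them, on a complex $C$, contains pins $(X_1,\alpha_1),\dots,(X_\ell,\alpha_\ell)$ whose faces have equal size and pairwise intersect in the same face $Y$. Call its other pins *inner*.

By minimality, for each $i$ some sound $T$-labelling $\lambda_i$ satisfies all pins except $(X_i,\alpha_i)$. Since $\ell\ge3$, any two of these labellings agree on some $X_j$, and hence on $Y$. Take $C^+$, $\Phi$ and $c$ from Definition 8, and extend each $\lambda_i$ to $C^+$ with price $c$.

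*The reduction.* Let $H=(V,E)$ and $s$ be an input from Lemma A.2, without isolated vertices. Form a complex $C_H$ from one copy of $C^+$ per edge. Identify $Y$ in all copies. For a vertex $v$ in part $i$, identify the faces $X_i$ of all edges containing $v$. Call the resulting face $X_v$, and put $\alpha_v=\alpha_i$.

For an edge $e$, let $\psi_e$ be the price $\Phi$ on its copy, with each $c_t(\lambda(X))$ replaced by $d_{X,t}$, plus the functions $\mathrm{pin}_{X,\alpha}$ of its inner pins. On the fixes of $\widehat{C_H}$, consider
$$G=\sum_{e\in E}\psi_e+\sum_{v\in V}\mathrm{pin}_{X_v,\alpha_v}+\bigl(c|E|+(b+2)s\bigr)\,\mathrm{pin}_{\emptyset,\omega}.$$

*Yes case.* Label the copy of $e$ by $\lambda_i$, where $i$ is the part of its selected vertex. These labellings agree on $Y$. They agree on $X_v$ as well: if $v$ is selected, all copies at $v$ use the same $\lambda_i$, and otherwise they all give $X_v$ the profile $\alpha_v$.

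Any $n$ faces lie in at most $n$ copies, whose edges form no cycle. These copies can be ordered so that each meets the union of the earlier ones in $Y$ or in a single $X_v$. By Lemma 3, the labelling is sound. Lemma 4(a) gives a fix with $G\le c|E|+bs$.

*No case.* Let $f$ be a fix, and take $\lambda$ from Lemma 4(b). We claim that $G(f)\ge c|E|+(b+2)s$. If $\lambda(\emptyset)\ne\omega$, the last term of $G$ suffices.

Otherwise let $Z=\{v:\lambda(X_v)\ne\alpha_v\}$. Each $v\in Z$ contributes at least 1, and each edge at least $c$. Suppose an edge $e$ misses $Z$. Then $\lambda$ satisfies the $\ell$ sunflower pins on its copy of $C$. So on that copy it violates an inner pin or is not a $T$-labelling, and $\psi_e(f)\ge c+1$. Adding to $Z$ one vertex from each such edge gives a hitting set, which has more than $(b+2)s$ vertices. This proves the claim.

*Obtaining an instance.* The database has $O(s)$ tuples, and the values of the Yes-case fix are bounded by a constant. Add $\gamma\|x_u\|^2$ for every tuple $u$, with a rational constant $\gamma>0$ so small that this costs that fix at most $s$. Now complete squares, drop the resulting non-negative constant, and multiply by a fixed integer that clears the denominators of the weights.

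This gives, in polynomial time, a weighted instance and an integer $k\le O(s)$. Its optimum is at most $k$ in the Yes case and at least $k+s-1$ in the No case. Hence $IC$ is hard. □

**Proof of Proposition 1.** The family of all profiles that restrict to $\omega$ is enforceable, with $C^+=C$ and price zero. Lemma 7 gives a finite enforceable family $T'$ supporting a local solution of cost at most $\mathrm{cost}(\mu)$.

Apply Lemma 7 again, to a cheapest local solution supported in $T'$. We obtain a local solution $\nu$ that is also cheapest in $T'$, and whose support $T$ is enforceable. Take $h$ from Lemma 8, and put $m=h+1$.

*A near-unanimity operation.* Let $B$ be a disjoint union of simplices, one for each scope $S$ and tag in $T_S^m$. It is sound. Take $C$ from Lemma 5(b), with $r$ the total number of profiles in $T$.

Pin a face of $C$ to $\alpha$ whenever all but at most one of the entries of its tag equal $\alpha$. Each pin is violated by at most one of the $m$ labellings of $C$, so any $h$ pins are satisfied by one of them. By Lemma 8, some $T$-labelling satisfies all the pins.

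On some copy of $B$ this labelling depends only on the tag. It therefore defines near-unanimity operations $g_S:T_S^m\to T_S$ that commute with restriction.

*A consistent choice of profiles.* Form a constraint satisfaction instance with a variable for each scope $U$ of size at most $q$. For each scope $S$, constrain the variables $U\subseteq S$ by the relation
$$\{(\alpha|_U)_U:\alpha\in T_S\}.$$
Any three variables occur together, since scopes may have $3q$ identifiers. Because $T$ is the support of a local solution, restriction maps $T_S$ onto $T_{U\cup U'}$. So all projections on two variables $U,U'$ agree.

The $g_U$ extend to a near-unanimity operation on the disjoint union of the $T_U$, and this operation preserves all the relations. Theorem A.3 gives a solution. By Lemma 2, it determines profiles $\alpha_S\in T_S$ that are compatible with restriction.

*The fix.* Let $\delta$ be the local solution concentrated on these profiles. For small rational $\epsilon>0$, the combination $\nu+\epsilon(\nu-\delta)$ is a local solution supported in $T'$. Since $\nu$ is cheapest there,
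$$\mathrm{cost}(\delta)\le\mathrm{cost}(\nu)\le\mathrm{cost}(\mu).$$
Put $x_t=z(t,\alpha_{S_t})$. A violation would lie inside a scope $S$, which is impossible because $\alpha_S$ is a profile. So this is a fix, and its distance is $\mathrm{cost}(\delta)$. □

**Proof of Theorems 1 and 2.** Assume that $IC$ is not hard.

In the linear case, apply Lemma A.1 to the coloring of $A$ given by a fix, with all scopes as faces. This gives a local solution whose cost is at most the distance of the fix. With Proposition 1, $LP(D)=\mathrm{opt}(D)$.

In the guarded case, the restrictions of a fix of distance at most $k$ are feasible for $LP(D,k)$. With Proposition 1, $LP(D,k)\ge\mathrm{opt}(D)$, and equality holds whenever $\mathrm{opt}(D)\le k$.

It remains to compute an LS-fix. Call $x$ a *candidate* for $t$ if it is a nearest point to $a_t$ in some cell (linear case), or if $w_t\|x-a_t\|^2\le k$ (guarded case). The candidates can be listed within the stated time, and LS-fixes use only candidates.

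Some LS-fix has $x_t=x$ iff adding $\|x_t-x\|^2$ to the distance leaves the minimum unchanged. After completing squares, this is a question about another weighted instance, and the linear program answers it. Process the tuples in turn, keeping one successful term for each. The chosen values form an LS-fix. □

**Proof of Corollary 1.** In case (a), the test just described decides the brave semantics. If fixes exist, a value of $t$ occurs in every LS-fix iff it is the only candidate that passes the test.

In case (b), an oracle for the brave semantics computes an LS-fix by the same procedure, and so solves an NP-hard problem.

Finally, suppose $D$ has a fix, and consider the distance $M\Delta+\|x_t-x\|^2$. Choose $M$, with polynomially many bits, so large that its minimizers are LS-fixes of $D$. Then $x_t=x$ holds in all minimizers iff it holds in some LS-fix of $D$. So a skeptical oracle simulates the brave one. Checking the assignment finally produced also detects the case in which $D$ has no fix. □
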